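\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,square,comma,sort&compress}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\begin{frontmatter}

\title{A short proof of generic identifiability of time constants and exponents in generalized Hodgkin-Huxley models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Hodgkin-Huxley (HH) models describe an ionic current by a product of powers of gating variables. Walch and Eisenberg used differential algebra to show that the time constants of these variables are structurally identifiable from voltage clamp data. Here we give a one-paragraph proof, based on the zeros of the current in complex time. For almost all parameters and initial conditions, each gate places its zeros on a separate vertical line, with spacing $2\pi$ times its time constant and multiplicity equal to its exponent. Given the number of gate types, one noise-free trace therefore generically determines both the time constants and the exponents, up to relabeling. This also proves the conjecture of Walch and Eisenberg on the exponents. Finally, when the exponents are known integers and the time constants are distinct, we show that the conclusion holds for every initial condition in which no gate starts at its steady state.
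\end{abstract}

\begin{keyword}
identifiability \sep Hodgkin-Huxley models \sep voltage clamp \sep analytic continuation
\end{keyword}

\end{frontmatter}

\section{Introduction}

The equations that Hodgkin and Huxley (HH) proposed for the squid giant axon \cite{HH} remain a standard template for models of excitable membranes. They express each ionic current through a few gating variables, each of which relaxes toward a voltage-dependent steady state. An experiment records the current and does not see the individual gates, so their kinetics have to be inferred from a product. Many fitting methods have been designed for this purpose (see e.g.\ \cite{Willms,Lee}).

Such methods presuppose that an ideal recording would determine the quantities being fitted, which is the question of structural identifiability \cite{Bellman}. The central result for HH currents with any number of gates is due to Walch and Eisenberg \cite[Theorem 3.2]{WE}: for almost all parameters and initial conditions, a voltage clamp trace determines the set of time constants. They also established identifiability of the exponents for two gates, and conjectured it in general.

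Here we prove their theorem directly from the observation that a product vanishes where one of its factors does. Once time is allowed to be complex, every nonconstant gate has zeros, and generically these separate the gates from one another. The proof needs only the identity theorem and the solutions of $e^w=a$. It assumes that the number of gate types is known, but not their exponents, and so it settles the conjecture as well. We then treat exceptional initial conditions, for distinct time constants and known integer exponents. That extension is not needed for the main theorem.

\section{Methods}

\subsection{Generalized Hodgkin-Huxley models}

A current with $n$ gate types (`gates' for short) is modeled by
\begin{equation}
I(t)=g(V-E)\prod_{j=1}^n m_j(t)^{p_j},
\qquad
\frac{dm_j}{dt}=\frac{m_{j,\infty}-m_j}{\tau_j}.
\label{eq:model}
\end{equation}
Under voltage clamp, the voltage $V$ and the reversal potential $E\neq V$ are known constants. The conductance $g>0$, the time constants $\tau_j>0$, the steady states $m_{j,\infty}\in(0,1]$ and the initial conditions $m_{j,0}=m_j(0)\in[0,1]$ are unknown. The exponents $p_j$ are positive integers, except in Theorem \ref{th:real}. Solving the linear equation for each gate gives
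\begin{equation}
I(t)=I_\infty\prod_{j=1}^n\left(1-a_je^{-t/\tau_j}\right)^{p_j},
\label{eq:product}
\end{equation}
where
\[
a_j=1-\frac{m_{j,0}}{m_{j,\infty}},
\qquad
I_\infty=g(V-E)\prod_{j=1}^n m_{j,\infty}^{p_j}\neq0 .
\]
A nonzero steady-state current is likewise assumed in \cite{WE}.

For $n=2$, Csercsik, Hangos and Szederk\'enyi \cite{CHS} showed that a single voltage step cannot separate $g$ from the steady states, and Walch and Eisenberg extended this to all $n$. For the time constants, the only earlier proof for general $n$ that we know of is the one in \cite{WE}. It expands the product, differentiates repeatedly, and inverts a Vandermonde matrix of order $2^n-1$ to obtain an input-output equation. The time constants are then recovered from the roots of a polynomial built from that equation's coefficients, and a further reduction handles exponents greater than one. Identifying the exponents for $n=2$ takes a separate, computer-assisted Gr\"obner basis calculation. Our proof uses none of these steps. It starts from Eq.\ \eqref{eq:product}, which appears in \cite{WE} in the discussion of initial conditions.

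\subsection{Identifiability and analytic continuation}

We use the same notion of identifiability as \cite{WE}. The data are the exact values of $I(t)$ on an interval of positive length in $t\geq0$, which we call the \emph{trace}.

\begin{definition}
A quantity is \emph{globally identifiable} if, for almost all parameters and initial conditions, it takes the same value at every choice of parameters and initial conditions that produces the same trace. It is \emph{locally identifiable} if it takes only finitely many values at these choices.
\end{definition}

Only the true model is assumed generic here, and the competing model is arbitrary. Since exchanging two gates with equal exponents leaves Eq.\ \eqref{eq:model} unchanged, global identifiability up to relabeling is the most that can hold in general.

The right side of Eq.\ \eqref{eq:product} is an entire function of $t$. We will use the identity theorem: two functions that are entire, or meromorphic on $\mathbb{C}$, and agree on a real interval of positive length agree everywhere. A trace thus determines the complex zeros of the current and their multiplicities.

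The case of one gate shows what these zeros reveal. Write
\[
u_{a,\tau}(t)=1-ae^{-t/\tau}.
\]
For $a=0$ this function has no zeros. Otherwise it vanishes exactly when $e^{t/\tau}=a$, that is, at
\begin{equation}
t=\tau\ln|a|+i\tau(\arg a+2\pi k),\qquad k\in\mathbb{Z}.
\label{eq:zeros}
\end{equation}
These points lie $2\pi\tau$ apart on one vertical line. They are simple zeros, since the derivative at each is $1/\tau$.

The idea of reading parameters from the analytic continuation of an output comes from the study of artificial neural networks. Albertini, Sontag and Maillot \cite{ASM} and Fefferman \cite{Fefferman} recovered network weights from complex singularities, such as the evenly spaced poles of $\tanh$; see also \cite{VB}. Products like Eq.\ \eqref{eq:product} also fall within Ritt's factorization theory for exponential sums \cite{Ritt}. We do not need any theorem from these works.

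\section{Results and Discussion}

\subsection{Identifiability of the generalized model}

\subsubsection{Steady-state combinations}

We first recall what cannot be recovered \cite[Theorem 3.1]{WE}. Multiplying $m_{j,0}$ and $m_{j,\infty}$ by a number $s_j$ near $1$, and dividing $g$ by $\prod_j s_j^{p_j}$, leaves Eq.\ \eqref{eq:product} unchanged. Hence neither $g$ nor any $m_{j,\infty}$ is identifiable. The combination $g\prod_j m_{j,\infty}^{p_j}$ is identifiable, because $I(t)\to I_\infty$ as $t\to+\infty$.

\subsubsection{Time constant identifiability}

Everything else in Eq.\ \eqref{eq:product} can be recovered, provided that
\begin{equation}
\text{every } a_j\neq0, \text{ and the numbers } x_j=\tau_j\ln|a_j| \text{ are distinct.}
\tag{G}\label{eq:G}
\end{equation}
Each equation $a_j=0$ or $x_j=x_k$ (with $k\neq j$) allows at most two values of $m_{j,0}$ when the other quantities are fixed. So \eqref{eq:G} holds for all parameter values and almost all initial conditions.

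\begin{theorem}\label{th:main}
Suppose a model with $n$ gates satisfies \eqref{eq:G}. Then every model with $n$ gates and the same trace has the same triples $(\tau_j,p_j,a_j)$, up to order. In particular, the time constants are globally identifiable from voltage clamp data, up to relabeling of the gates.
\end{theorem}

\begin{proof}
By the identity theorem, the two currents have the same complex zeros, with the same multiplicities. By Eq.\ \eqref{eq:zeros} and \eqref{eq:G}, there are zeros on each of the $n$ distinct lines $\operatorname{Re}t=x_j$. A gate has zeros on at most one vertical line, and each model has only $n$ gates, so in each model the gates correspond one-to-one to these lines. Label the gates accordingly. In both models, the zeros on the $j$th line have spacing $2\pi\tau_j$ and multiplicity $p_j$, and any such zero $z$ gives $a_j=e^{z/\tau_j}$. Hence the triples agree.
\end{proof}

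This proves \cite[Theorem 3.2]{WE} for any number of gates and any exponents. If the exponents are prescribed, only gates with equal exponents can be exchanged. Each labeled $\tau_j$ is therefore locally identifiable, and is globally identifiable if no other gate has the exponent $p_j$.

\subsubsection{Exponent identifiability}

Theorem \ref{th:main} does not assume that the two models share their exponents, so it already proves the conjecture of \cite[Section 3.1.3]{WE} for integer exponents. Exponents are sometimes fitted as real numbers (e.g.\ \cite{Zang}), and the same proof covers that case.

\begin{theorem}\label{th:real}
Theorem \ref{th:main} remains true when both models may have positive real exponents. Thus, for any given $n$, the exponents are globally identifiable up to relabeling of the gates.
\end{theorem}

\begin{proof}
Since $a_j\leq1$, each $u_j=u_{a_j,\tau_j}$ is positive for $t>0$, and there
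\[
\frac{I'}{I}=\sum_{j=1}^n p_j\frac{u_j'}{u_j}.
\]
The right side is meromorphic on $\mathbb{C}$, so it is determined by the trace. The poles of its $j$th term are the zeros of $u_j$, and each is simple with residue $p_j$. The residues are positive, so no poles cancel in the sum. Now repeat the proof of Theorem \ref{th:main} with poles in place of zeros and residues in place of multiplicities.
\end{proof}

\subsection{The role of initial conditions}

\subsubsection{Identifiable combinations}

Theorem \ref{th:main} also recovers the ratios $m_{j,0}/m_{j,\infty}=1-a_j$, which are the combinations of \cite[Theorem 3.5]{WE}. This completes the list of what a generic trace determines.

\begin{corollary}
Two models with $n$ gates, one of which satisfies \eqref{eq:G}, have the same trace if and only if they have the same value of $g\prod_jm_{j,\infty}^{p_j}$ and, up to order, the same triples $(\tau_j,\,p_j,\,m_{j,0}/m_{j,\infty})$.
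\end{corollary}

\begin{proof}
These quantities determine Eq.\ \eqref{eq:product}. Conversely, the trace determines the triples by Theorem \ref{th:main}, and determines $I_\infty$ as the limit of its continuation as $t\to+\infty$.
\end{proof}

If \eqref{eq:G} holds and the $m_{j,0}$ are known and nonzero, we also obtain $m_{j,\infty}=m_{j,0}/(1-a_j)$, as in \cite[Theorem 3.4]{WE}. The only ambiguity lies in the finitely many ways of assigning the triples to the labeled gates.

\subsubsection{Exceptional initial conditions}

Identifiability permits an exceptional set of measure zero, but some points excluded by \eqref{eq:G} are natural ones. For example, two gates that start fully closed both have $x_j=0$. The argument in \cite{WE} makes a different genericity assumption, that certain sums of the rates $1/\tau_j$ are distinct, which implies that the $\tau_j$ are distinct. We show that this last condition suffices whenever no gate starts at its steady state. The proviso is necessary, because $\tau_j$ drops out of Eq.\ \eqref{eq:product} when $a_j=0$.

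\begin{theorem}\label{th:all}
Suppose a model with $n$ gates and integer exponents has distinct time constants, and that $m_{j,0}\neq m_{j,\infty}$ for every $j$. Then every model with $n$ gates, the same exponents and the same trace has the same triples $(\tau_j,p_j,a_j)$, up to order.
\end{theorem}

\begin{proof}
The two models share the function $I/I_\infty$. Each writes it as the product of a list of $N=\sum_jp_j$ factors $u_{a,\tau}$, with repetitions. Call a list \emph{reduced} if it has no factor with $a=0$ and no pair $u_{a,\tau},u_{-a,\tau}$. The list of the true model is reduced. The competing list can be made reduced by deleting factors with $a=0$ and repeatedly merging pairs by
\begin{equation}
u_{a,\tau}\,u_{-a,\tau}=u_{a^2,\tau/2}.
\label{eq:squares}
\end{equation}
Each such step shortens the list and preserves its product.

It is enough to show that two reduced lists with the same product agree up to order. For then the competing list still has length $N$ after reduction, so no step was taken and it equals the true list. That list has $n$ distinct entries, with multiplicities $p_j$, so each of the $n$ competing gates supplies all copies of exactly one of them.

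Take two reduced lists with the same product, cancel their common factors, and suppose that some factor remains. Choose a remaining factor $u_{b,\sigma}$ with $\sigma$ maximal, occurring say $r\geq1$ times in the first list. The first list has no $u_{-b,\sigma}$. The second has no $u_{b,\sigma}$, and has some number $s\geq0$ of copies of $u_{-b,\sigma}$. Divide the first product by the second, and use Eq.\ \eqref{eq:squares} to replace each $u_{a,\tau}$ with $a<0$ by $u_{a^2,\tau/2}/u_{|a|,\tau}$. Collecting equal factors gives a finite product
\[
1=\prod_{a>0,\ \tau>0}u_{a,\tau}^{\,\nu(a,\tau)},\qquad \nu(a,\tau)\in\mathbb{Z}.
\]
No remaining factor had time constant $2\sigma$, so $\nu(|b|,\sigma)=\operatorname{sign}(b)(r+s)\neq0$.

We may therefore choose $(a,\tau)$ with $\nu(a,\tau)\neq0$ and $\tau$ minimal. The factor $u_{a,\tau}$ vanishes at $z=\tau\ln a+2\pi i\tau$. If $u_{a',\tau'}$ also vanishes at $z$ and $\nu(a',\tau')\neq0$, then $\tau$ is a positive integer multiple of $\tau'$ by Eq.\ \eqref{eq:zeros}. Minimality gives $\tau'=\tau$, and then $a'=e^{z/\tau}=a$. So the product has a zero or a pole at $z$, although it equals $1$. This contradiction completes the proof.
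\end{proof}

\subsection{Applications}

\subsubsection{The classical sodium current}

Consider $I=g(V-E)m^3h$ after a depolarizing step with $m_0=0$ and $h_0>h_\infty$. The factors $m^3$ and $h$ vanish, respectively, at
\[
t=2\pi ik\tau_m
\qquad\text{and}\qquad
t=\tau_h\ln\left(\frac{h_0}{h_\infty}-1\right)+(2k+1)\pi i\tau_h,
\qquad k\in\mathbb{Z}.
\]
If $h_0\neq2h_\infty$, then \eqref{eq:G} holds. The current has one line of triple zeros, whose spacing gives $\tau_m$, and one line of simple zeros, whose spacing gives $\tau_h$. This remains so when $\tau_m=\tau_h$, where the Vandermonde matrix of \cite{WE} is singular. If $h_0=2h_\infty$ and $\tau_m\neq\tau_h$, Theorem \ref{th:all} applies instead.

\subsubsection{Two indistinguishable models}

The assumption $a_j\neq0$ alone would not suffice in Theorem \ref{th:main} or Theorem \ref{th:all}. By Eq.\ \eqref{eq:squares},
\[
u_{1/2,\,2}\;u_{-1/2,\,2}\;u_{1/4,\,3}
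=u_{1/4,\,1}\;u_{1/2,\,6}\;u_{-1/2,\,6}.
\]
Each side comes from a three-gate model with $p_j=1$, $m_{j,\infty}=1/2$ and $m_{j,0}=(1-a_j)/2$. With equal conductances, these models have the same current, although their time constants are $(2,2,3)$ and $(1,6,6)$.

\section{Conclusions}

For a generalized HH model with a given number of gates, a generic voltage clamp trace displays the gates separately in its complex zeros. The spacing of the zeros gives the time constants, their multiplicities give the exponents, and their positions give the ratios $m_{j,0}/m_{j,\infty}$. One short argument thus proves both the time constant theorem of Walch and Eisenberg and their conjecture on the exponents, with no elimination of variables and no computation that grows with the number of gates.

These results concern exact data from a single isolated current at fixed voltage. Analytic continuation is sensitive to noise, so we do not propose locating complex zeros as a fitting method, and the input-output equations of \cite{WE} keep their value for estimation. The proof also depends on the current being a product, and does not address recordings in which several currents are summed.

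\end{document}
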